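Claude

*Autonomous unpublished manuscript*

# COUNTING THE SOLUTIONS OF A STATISTICAL PROBLEM. TIES IN MINIMUM MEDIAN RESIDUAL FITTING

## ABSTRACT

A minimum median squared residual (**MM²R**) fit to $n$ points of $\mathbb R^p$ is a global minimizer of the (high) median absolute residual. We ask how many fits one data set can have, when $p\ge2$ is fixed and any $p$ design points are affinely independent. The maximum is $\Theta(n^p)$, even in general position. If the median is replaced by the $h$-th smallest absolute residual and $(p+1)(n-h+1)\le n$, the maximum is exactly $\binom{n-h+p}{p}$.

We then find how much contamination it takes to produce ties. Draw $n\ge 2p(p+1)$ points from any density. Let an adversary replace $k$ of them and alter the responses of $m$ others, where $k+m<n/2$. Almost surely, the largest number of fits the adversary can create is $m+1+\Theta(k^p)$.

## 1 INTRODUCTION

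Consider data $(x_i,y_i)$, $1\le i\le n$, with $x_i\in\mathbb R^{p-1}$ and $y_i\in\mathbb R$. The case $p=2$ is line fitting. A parameter $\theta=(\alpha,\beta)$ has residuals $r_i(\theta)=y_i-\alpha-\beta\cdot x_i$, and a global minimizer of

$$f(\theta)=\operatorname{median}|r_i(\theta)| \tag{1}$$

is called an MM²R, or least median of squares, fit [9]. Steele and Steiger [10] showed that for planar data in general position, $f$ can have quadratically many local minima. Like most writers, they speak of *the* MM²R line. How many such lines can there be?

One reason to ask is that the method is designed for data of which nearly half may be arbitrary. Ties cannot then be dismissed as events of probability zero. They also cause instability, since an arbitrarily small error in the data can decide which of the tied fits is reported.

A small example shows how ties arise. Take $x=-6,-5,\dots,9$. Put $y=x^3+1000$ for $-6\le x\le-3$ and for $2\le x\le5$, put $y=x^3-1000$ for $-2\le x\le1$, and make the last four responses very large. There are ten ways to pick numbers $a,b,c$ with sum zero, one from each of the first three runs. Each gives a line $y=x^3-(x-a)(x-b)(x-c)$, and the argument of Section 2 shows that all ten lines minimize (1).

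Earlier counts concern local minima. Krivulin [8] found that in the nondegenerate case (1) has $\binom{p+\lfloor (n-1)/2\rfloor}{p}$ of them, and Clarkson [4] proved a bound of the same form for arrangements. Hettmansperger and Sheather [7] showed that a small change in the data can make the fit jump, and Ellis [6] studied the size of the set of data where this happens. We know of no earlier estimate for the number of global minimizers, apart from the upper bound supplied by the local ones.

In the next section we show that a positive proportion of this upper bound is attained in general position. In the plane the proportion is asymptotically at least one quarter. The construction uses the addition law on a cubic, an idea familiar from the orchard problem [1]. The resulting fits form a lattice of a kind known in polynomial interpolation [2].

The last section contains the main result, the formula $m+1+\Theta(k^p)$ for contaminated samples. Its upper bound comes from differentiating the equations that express the ties. The use of generic coordinates and linear dependencies is borrowed from rigidity theory and scene analysis [11]. The nearest result we know is that of Dvir, Garg, Oliveira and Solymosi [5], who show by another method that configurations with many collinear triples have few degrees of freedom.

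Some conventions remain. As in [10], the median is the $h$-th smallest value, with $h=\lfloor n/2\rfloor+1$. It is useful to allow any $h$ with $p+1\le h\le n$, so $f$ will denote the $h$-th smallest $|r_i|$, and a *fit* is a global minimizer of $f$. Constants depend only on $p$.

We always assume that **any $p$ of the $x_i$ are affinely independent**. In the plane this says that the $x_i$ are distinct. It implies that any $p$ residuals may be prescribed freely, that they determine $\theta$, and that $f$ attains its minimum. Without it there can be a continuum of fits.

The data are in *general position* if also no $p+1$ points lie on a hyperplane and, when $p=2$, no two pairs span parallel lines. They are *generic* if their coordinates are algebraically independent over $\mathbb Q$. An independent sample from a density is generic almost surely.

## 2 STRUCTURE AND CONSTRUCTIONS

Write $w=\min f$. The *strip* of $\theta$ is the set of data points with $|r_i(\theta)|\le w$, and its *boundary points* are those for which equality holds. The fits are the parameters whose strips hold at least $h$ points.

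Suppose $w>0$. Let $\theta$ be a fit and let $I$ be any $h$ points of its strip. Then $\theta$ minimizes the convex function $\max_{i\in I}|r_i|$. So $0$ is a convex combination of the vectors $\operatorname{sgn}(r_i(\theta))(1,x_i)$, taken over the boundary points in $I$. By Carathéodory's theorem $p+1$ of these suffice, and by our standing assumption fewer do not. We obtain a set $T_\theta\subseteq I$ of $p+1$ points and a vector $\lambda=\lambda_\theta\in\mathbb R^n$ with support $T_\theta$ such that

$$\sum_i\lambda_i(1,x_i)=0,\qquad \sum_i|\lambda_i|=1,\qquad r_i(\theta)=w\operatorname{sgn}\lambda_i\quad(i\in T_\theta). \tag{2}$$

Both signs occur in $\lambda$. In the plane, (2) is the equioscillation condition of [10]. For every parameter $\theta'$ it gives

$$\sum_i\lambda_i r_i(\theta')=\lambda\cdot y=w. \tag{3}$$

The left side is a weighted average of the numbers $\operatorname{sgn}(\lambda_i)r_i(\theta')$, and these all equal $w$ only when $\theta'=\theta$. Therefore

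$$\theta'\ne\theta\ \Longrightarrow\ \operatorname{sgn}(\lambda_i)\,r_i(\theta')>w\ \text{ for some } i\in T_\theta. \tag{4}$$

In particular, distinct fits have distinct sets $T_\theta$. Note also that $\lambda$ has entries in the field generated by the $x$-coordinates, while $w$ and the entries of $\theta$ lie in the field generated by the data.

> **Ceiling Lemma.** There are at most $\binom{n-h+p}{p}$ fits.

**Proof:** To a fit $\theta'$ attach the polynomial

$$P_{\theta'}(\theta)=\prod_{i:\,|r_i(\theta')|>w}\bigl(r_i(\theta)-w\operatorname{sgn}r_i(\theta')\bigr).$$

It has degree at most $n-h$ and is nonzero at $\theta'$. It vanishes at every other fit $\theta$. For $w>0$ this follows from (2) and (4). For $w=0$ it holds because some point fitted exactly by $\theta$ is not fitted exactly by $\theta'$. The polynomials are therefore linearly independent, and they lie in a space of dimension $\binom{n-h+p}{p}$. ■

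Our constructions must avoid accidental coincidences, and the following terms make this precise. A point is *aligned* with $\theta$ if its residual is an odd multiple of $w$. Two parameters are *equivalent* if they have the same slope $\beta$ and their intercepts differ by a multiple of $2w$. The data are *simple* if $w>0$ and

(a) every fit has exactly $p+1$ boundary points;

(b) whenever more than $p$ points are aligned with some $\theta$, each of them is a boundary point of a fit equivalent to $\theta$.

> **Uniqueness Lemma.** Generic data are simple and have exactly one fit.

**Proof:** No $p+1$ generic points lie on a hyperplane, so $w>0$. Fix a fit $\theta$, and let $\lambda=\lambda_\theta$. Suppose that a set $Q$ of $p+1$ points has residuals $e_iw$ at $\theta'$, with $e_i$ odd. Let $\mu$ be an affine dependency of the $x_i$ with support $Q$ and with entries in the field generated by the $x$-coordinates. Then

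$$\mu\cdot y=w\sum\mu_ie_i=\Bigl(\sum\mu_ie_i\Bigr)\lambda\cdot y .$$

The $y_i$ are algebraically independent over that field. Hence $\mu$ is a multiple of $\lambda$, and $Q=T_\theta$.

On $Q$, the integer vector $u=e-\operatorname{sgn}\lambda$ equals $(r(\theta')-r(\theta))/w$, which is an affine function of $x$. So the determinant with rows $(1,x_i,u_i)$ vanishes. Unless $u$ is constant, this determinant is a nonzero integer polynomial in the $x_i$. Thus $u$ is an even constant, and $\theta'$ is equivalent to $\theta$. This proves (a) and (b). Any fit $\theta'$ has $T_{\theta'}=T_\theta$ and so equals $\theta$. ■

We now add to generic data a group of points that creates many ties at once.

> **Lattice Lemma.** Let $n_0$ generic points be given, and let $L\ge1$. Suppose $h=g+pL+1$, where either $p\le g<n_0$ or $g=n_0$. Then $(p+1)L$ points can be added so that the data are simple, are in general position, and have exactly $\binom{L-1+p}{p}$ fits.

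**Proof:** We first choose a parameter $\theta_0$ and a number $w>0$, which will turn out to be $\min f$. We require that $g$ of the given points have $|r_i(\theta_0)|<w$, and that no parameter has $|r_i|\le w$ at $g+1$ of them.

If $g=n_0$, any large $w$ will do. Otherwise let $w_j$ be the optimal value for the given points when $h=j$. By the Uniqueness Lemma, the optimal strip for $j=g+1$ has just $p+1$ boundary points. We may discard one of them and shrink the other $p$ residuals, so $w_g<w_{g+1}$. Any $w$ between these values will do. In both cases the admissible pairs $(\theta_0,w)$ include a nonempty open set.

Next take numbers $\eta>0$ and $\tau_0,\dots,\tau_p$ with

$$\tau_0+\dots+\tau_p=(L-1)\eta,\qquad \tau_a-(L-1)\eta>\tau_{a+1}\quad(0\le a<p).$$

For $0\le a\le p$, group $a$ consists of the $L$ points

$$x=(t,t^2,\dots,t^{p-1}),\qquad y=\theta_0\cdot(1,x)+(-1)^aw+\varepsilon t^{p+1}, \tag{5}$$

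where $t=t_{a,j}=\tau_a-j\eta$ and $0\le j<L$. Here $\varepsilon>0$ is small.

The quantities $\theta_0,w,\tau_1,\dots,\tau_p,\eta,\varepsilon$ are subject only to open conditions. We may therefore take them algebraically independent over any prescribed countable field containing the given coordinates, and we do so. The standing assumption holds within the groups by Vandermonde's determinant. It then holds for all the points, by algebraic independence.

*Counting the fits.* At a parameter $\theta$, a point of group $a$ has residual $(-1)^aw+z(t)$, where

$$z(t)=\varepsilon t^{p+1}-(\theta-\theta_0)\cdot(1,t,\dots,t^{p-1}).$$

To have $|r|\le w$, the point must satisfy $(-1)^az(t)\le0$. For distinct $t_0,\dots,t_p$, the divided difference of $z$ is

$$\sum_a\mu_az(t_a)=\varepsilon\sum_at_a,\qquad\text{where } \mu_a=\prod_{b\ne a}(t_a-t_b)^{-1}. \tag{6}$$

If some group has no point with $|r|\le w$, then at most $pL$ added points have $|r|\le w$. Otherwise let $j_a$ be the least index of such a point in group $a$, and apply (6) to $t_a=t_{a,j_a}$. Since $\mu_a$ has sign $(-1)^a$, the left side is at most $0$. The right side is $\varepsilon\eta(L-1-\sum j_a)$. Thus $\sum j_a\ge L-1$, and the number of added points with $|r|\le w$ is at most

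$$(p+1)L-\sum j_a\le pL+1.$$

Equality requires $\sum j_a=L-1$. This forces $z(t_a)=0$ for every $a$, that is,

$$z(t)=\varepsilon\prod_a(t-t_{a,j_a}). \tag{7}$$

Conversely, let $j=(j_0,\dots,j_p)$ be nonnegative integers with sum $L-1$. The roots in (7) sum to zero, so (7) defines a parameter $\theta_j$, and distinct $j$ give distinct parameters. In group $a$, the sign of $(-1)^az(t)$ is that of $t-t_{a,j_a}$. For small $\varepsilon$ we also have $|z|<w$ at all added points. Hence exactly $pL+1$ added points have $|r|\le w$, with equality at exactly $p+1$ of them. Since $\theta_j\to\theta_0$ as $\varepsilon\to0$, exactly $g$ given points have $|r(\theta_j)|<w$ and the rest have $|r(\theta_j)|>w$.

It follows that $f=w$ at each $\theta_j$ and that $f>w$ elsewhere. This gives the count and condition (a).

*Excluding coincidences.* Suppose $p+1$ points have residuals $e_iw$ at some $\theta$, where the $e_i$ are integers. None of them is a given point, for its response would be a rational function of $w$, its own $x$, and the other $p$ points. Write $\sigma_i=(-1)^a$ for a point in group $a$. By (6),

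$$w\sum\mu_i(e_i-\sigma_i)=\varepsilon\sum t_i.$$

Both sums vanish, because $w$ and $\varepsilon$ are algebraically independent over $\mathbb Q(\tau_1,\dots,\tau_p,\eta)$. Comparing coefficients in $\sum t_i=0$ shows that there is one point from each group and that the indices sum to $L-1$. So these are the boundary points of some $\theta_j$.

Any $p$ of these $t_i$ are algebraically independent. Hence $\sum\mu_i(e_i-\sigma_i)=0$ is an identity of rational functions on the hyperplane $\sum t_i=0$. Let two of the $t_i$ approach each other while the rest stay apart. The pole cancels only if the two values of $e_i-\sigma_i$ agree. Thus $e-\sigma$ is constant. With the $e_i$ odd, this proves (b). With the $e_i$ zero it is impossible, so no $p+1$ points lie on a hyperplane.

Finally let $p=2$, and suppose two disjoint pairs span parallel lines. As before, no given point is involved. Comparing the coefficients of $\varepsilon$ in the two slopes shows that $t^2+tt'+t'^2$ is the same for both pairs $\{t,t'\}$. Regard each $t$ as a linear form in $\tau_1,\tau_2,\eta$. Any two of these forms are linearly independent, and $X^2+XY+Y^2$ is nondegenerate. So the two pairs span the same plane $V$ of linear forms.

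If $\eta\notin V$, then $V$ contains at most one $t$ from each of the three groups, which is too few. If $\eta\in V$, all four lie in one group, since $\tau_0,\tau_1,\tau_2$ are pairwise independent modulo $\eta$. But within group $a$ the form

$$t^2+tt'+t'^2=3\tau_a^2-3(j+j')\tau_a\eta+(j^2+jj'+j'^2)\eta^2$$

determines $\{j,j'\}$. So there are no parallel pairs. ■

We can now answer the question for unrestricted data.

> **Theorem 1.**
>
> (i) For the median and $n\ge4p$, there are data in general position with $\binom{\lfloor n/(2p)\rfloor+p-2}{p}$ fits. Thus the largest number of MM²R fits is $\Theta(n^p)$.
>
> (ii) If $(p+1)(n-h+1)\le n$, the largest number of fits is exactly $\binom{n-h+p}{p}$, and it is attained in general position.

**Proof:** Apply the Lattice Lemma with $n_0=n-(p+1)L$. For (i) take $L=\lfloor n/(2p)\rfloor-1$, which gives $p\le g\le n_0$. For (ii) take $L=n-h+1$, which gives $g=n_0$. The Ceiling Lemma supplies the upper bounds. ■

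In the plane, (i) gives $\binom{\lfloor n/4\rfloor}{2}\sim n^2/32$ optimal lines, against a ceiling asymptotic to $n^2/8$. A slight error in the data can select any one of them.

> **Corollary.** In the data constructed for Theorem 1, each fit becomes the unique fit after an arbitrarily small change in $p+1$ responses.

**Proof:** Move the responses in $T_\theta$ toward the hyperplane of $\theta$ by a small $\delta>0$. Now $f(\theta)=w-\delta$. Suppose $\theta'$ has $h$ residuals of size at most $w-\delta$. Then $\theta'$ was a fit before the change, and by (a) these $h$ points include $T_{\theta'}$. If $\theta'\neq\theta$, then $T_{\theta'}\ne T_\theta$, so $\lambda_{\theta'}\cdot y$ has fallen by less than $\delta$. This contradicts the first equality in (3). ■

## 3 CONTAMINATED SAMPLES

The data in Theorem 1 have carefully placed design points. We now show that this is unavoidable, and measure how many such points are needed.

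Start with $n$ generic points, and fix disjoint index sets $K$ and $M$ of sizes $k$ and $m$. An adversary who sees all the data may replace the points in $K$ and change the responses in $M$. The only restriction is the standing assumption on the $x_i$. Let $N(K,M)$ be the largest number of fits that can result.

> **Theorem 2.** There are constants $\gamma,\Gamma>0$, depending only on $p$, such that the following hold for generic starting data whenever $n\ge2p(p+1)$ and $h>n/2$.
>
> (i) If $k+m\le n-h$, then $N(K,M)\ge m+1+\gamma k^p$.
>
> (ii) For all $k$ and $m$, $N(K,M)\le m+1+\Gamma k^p$.
>
> (iii) For all $m$, $N(\emptyset,M)\le n-p$.

For the median, the condition in (i) is $k+m<n/2$. Within this range, $m$ bad responses alone can produce exactly $m+1$ fits and no more. By (iii), a generic planar design admits at most $n-2$ MM²R lines, whatever the responses are.

The lower bound needs a way to turn one free response into one more fit.

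> **One-Point Lemma.** Suppose the data are simple and have fewer than $2h$ points. Let the coordinates of $x$ be algebraically independent over the field $F$ generated by the data. Then there is $y\in F(x)$ such that adding $(x,y)$, with $h$ unchanged, gives simple data with exactly one more fit.

**Proof:** Let $R$ be the set of parameters whose strips hold at least $h-1$ points. It is a finite union of polytopes with vertices in $F^p$. The function $\ell(\theta)=\alpha+\beta\cdot x$ is injective on $F^p$, so it has a unique maximizer $\theta'$ on $R$, and $\theta'\in F^p$.

This $\theta'$ is not a fit. To see why, move away from any fit along a line that keeps $p-1$ of its boundary residuals fixed. By (a) and (3), a short move in either direction loses only one point. Every fit is thus the midpoint of a segment in $R$, and cannot be the unique maximizer of $\ell$.

Put $y=\ell(\theta')+w$. The new residual equals $w$ at $\theta'$ and exceeds $w$ on the rest of $R$. So $w$ is still the minimum, the old fits keep their boundary points, and $\theta'$ is the only new fit.

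To check (a), suppose $\theta'$ had more than $p$ old boundary points. By (b), each would be a boundary point of an old fit of the form $\theta'\pm(2w,0)$. These two parameters have disjoint strips, so at most one of them is a fit. The points would then all lie on one side of that fit, whereas each side has at most $p$ boundary points. Hence $\theta'$ has at most $p$ old boundary points, and by (2) it has exactly $p$.

For (b), we need only consider a $\theta$ with which the new point and at least $p$ old points are aligned. Then $\theta\in F^p$ and $\ell(\theta')-\ell(\theta)\in2w\mathbb Z$, so $\theta$ is equivalent to $\theta'$. If exactly $p$ old points are aligned, they are the old boundary points of $\theta'$. If there are more, the old condition (b) covers them. The new point is itself a boundary point of $\theta'$. ■

**Proof of Theorem 2(i):** Let $L=\lfloor k/(p+1)\rfloor$, and begin with the $n_0=n-k-m\ge h$ untouched points.

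If $L\le1$, apply the Uniqueness Lemma, and then restore the other $k+m$ points by the One-Point Lemma, keeping their original $x_i$. This gives $m+1+k$ fits, which suffices because $k\le2p+1$.

If $L\ge2$, put $g=h-pL-1$. Since $k\le h-1$, we have $n_0>g\ge(h-1)/(p+1)\ge p$. Apply the Lattice Lemma, choosing its parameters algebraically independent over the whole original sample. This uses $(p+1)L$ points of $K$. Restore the remaining points by the One-Point Lemma. There are now at least $m+\binom{L-1+p}{p}$ fits, and

$$\binom{L-1+p}{p}\ge1+\frac{L^p}{2\,p!},\qquad L\ge\frac{k}{2(p+1)}.\qquad ■$$

We turn to the upper bounds, and fix a contaminated data set. Suppose first that $w=0$, which requires $k+m\ge1$. Two fits share at most $p-1$ points. Three fits would thus need $n\ge3h-3(p-1)$, which is false since $n\ge6p$. So there are at most two fits, and (ii) and (iii) hold provided $\Gamma\ge1$. From now on $w>0$.

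For each fit $\theta$, fix $T_\theta$ and $\lambda_\theta$ as in (2). For a real vector $c=(c_\theta)$ indexed by the fits, put

$$\Lambda c=\sum_\theta c_\theta\lambda_\theta\in\mathbb R^n,\qquad S=\ker\Lambda .$$

The number of fits is $\operatorname{rank}\Lambda+\dim S$. If $P$ is a polynomial in the slope $\beta=(\beta_1,\dots,\beta_{p-1})$, let $Pc$ denote the vector with entries $P(\beta(\theta))c_\theta$.

> **Main Lemma.** Suppose that $\sum c_\theta=0$, that $\Lambda c$ vanishes on $K\cup M$, and that each $\Lambda(\beta_lc)$ vanishes on $K$. Then $c$ and all the $\beta_lc$ belong to $S$.

**Proof:** Call a coordinate of the data *clean* if the adversary is not allowed to change it. Let $F$ be the field generated by the contaminated data. The clean coordinates extend to a transcendence basis of $F$ over $\mathbb Q$. In characteristic zero, partial derivatives extend to algebraic extensions. So for each clean coordinate there is a derivation $D:F\to F$ that is $1$ on that coordinate and $0$ on the other clean ones.

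Apply $D$ to the equations $y_i-\alpha-\beta\cdot x_i=w\operatorname{sgn}\lambda_{\theta,i}$ for $i\in T_\theta$. Multiply by $\lambda_{\theta,i}$ and add. By (2) the terms in $D\alpha$ and $D\beta$ cancel, leaving

$$\sum_i\lambda_{\theta,i}\,(Dy_i-\beta\cdot Dx_i)=Dw.$$

Now multiply by $c_\theta$ and sum over the fits:

$$\sum_i(\Lambda c)_i\,Dy_i-\sum_{i,l}\bigl(\Lambda(\beta_lc)\bigr)_i\,Dx_{il}=0.$$

By hypothesis, the coordinates that are not clean have coefficient zero. So the chosen clean coordinate has coefficient zero too. It was arbitrary, and hence all the coefficients vanish. ■

The hypotheses of the lemma are $m+pk+1$ linear conditions on $c$. Also, by (2), every $\lambda_\theta$ is orthogonal to the $p$ columns of the design matrix. Hence

$$\operatorname{rank}\Lambda\le\min(m+pk+1,\ n-p). \tag{8}$$

If $c\in S$, then $w\sum c_\theta=y\cdot\Lambda c=0$ by (3). So the lemma also gives

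$$c\in S,\ \text{ and } \Lambda(\beta_lc)=0 \text{ on } K \text{ for all } l\quad\Longrightarrow\quad\beta_lc\in S\text{ for all } l. \tag{9}$$

Thus $S$ is invariant under multiplication by the slopes, apart from $\kappa=(p-1)k$ linear conditions. We show that such a space must be small.

> **Kernel Lemma.** $\dim S=O(k^p)$. In particular, $S=0$ when $k=0$.

**Proof:** *Step 1: fits with equal slopes.* Call two fits *twins* if they have the same slope and their sets $T_\theta$ meet. Their intercepts then differ by $2w$. A fit has at most one twin, since the strips of $\theta\pm(2w,0)$ are disjoint and $2h>n$. So the fits split into *blocks*, each a single fit or a pair of twins. Write $\beta(E)$ for the slope of a block $E$.

The sets $T_\theta$ of a block cover at most $b=2p+1$ points. Different blocks with the same slope cover disjoint sets. Within a block the vectors $\lambda_\theta$ are linearly independent, because their supports differ.

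*Step 2: passing to points of high degree.* Put $d=2b^2$, and let

$$S_d=\{c:\ Pc\in S\text{ for every polynomial } P \text{ of degree at most } d\}.$$

By (9) and induction on the degree, a vector $c\in S$ lies in $S_d$ as soon as $\Lambda(Pc)$ vanishes on $K$ for every monomial $P$ of degree at most $d$. Therefore

$$\dim S\le\dim S_d+O(k). \tag{10}$$

Choose $c\in S_d$ whose support contains the supports of all vectors in $S_d$. Let $\mathcal E$ be the set of blocks on which $c$ is not identically zero. Then $\dim S_d\le2|\mathcal E|$. For $E\in\mathcal E$ put

$$\psi_E=\sum_{\theta\in E}c_\theta\lambda_\theta,\qquad U_E=\operatorname{supp}\psi_E,$$

and let $U$ be the union of the $U_E$. Each $\psi_E$ is a nonzero affine dependency of the $x_i$, so $p+1\le|U_E|\le b$.

Fix $i\in U$. The blocks with $i\in U_E$ have distinct slopes, and $\sum_E\psi_{E,i}P(\beta(E))=0$ whenever $\deg P\le d$. If there were at most $d+1$ such blocks, a product of at most $d$ affine functions would vanish at all their slopes but one, which is a contradiction. So every point of $U$ lies in more than $d$ of the sets $U_E$, and

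$$|U|\le \frac{b|\mathcal E|}{d}=\frac{|\mathcal E|}{2b}. \tag{11}$$

*Step 3: finding a small set that contains half of the $U_E$.* We construct disjoint sets of points $B_1,\dots,B_b$. Write $A_j=B_1\cup\dots\cup B_j$, with $A_0=\emptyset$. Given $A_j$, let

$$W_j=\Bigl\{v\in\mathbb R^{\mathcal E}:\ \sum_Ev_E\psi_E\text{ vanishes outside }A_j\Bigr\},$$

and consider the linear map

$$Gv=\Bigl(\sum_E\beta_l(E)\,v_E\,\psi_E\Bigr)_{1\le l<p}.$$

The vectors with $\sum v_E\psi_E=0$ form a subspace of codimension at most $|A_j|$ in $W_j$. Each of them gives an element of $S$, with entries $v_Ec_\theta$ for $\theta\in E$. By (9), $G$ has rank at most $\kappa$ on this subspace. Hence $G$ has rank at most $|A_j|+\kappa$ on $W_j$.

A vector in a space of dimension $s$ is determined by $s$ suitably chosen coordinates. Apply this to the restrictions of the vectors $Gv$ to the points outside $A_j$. We obtain a set $B_{j+1}$, disjoint from $A_j$ and of size at most $|A_j|+\kappa$, such that

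$$v\in W_j\ \text{ and }\ Gv=0\text{ on }B_{j+1}\quad\Longrightarrow\quad Gv=0\text{ outside }A_j. \tag{12}$$

Since $|A_{j+1}|\le2|A_j|+\kappa$, we have $|A_b|\le2^b\kappa$.

For $0\le j<b$, let $\mathcal E_j$ consist of the blocks for which $U_E$ misses $B_{j+1}$ and is not contained in $A_j$. We claim that the vectors $\psi_E$, $E\in\mathcal E_j$, are linearly independent even after the coordinates in $A_j$ are deleted.

Let $v\in W_j$ be supported on $\mathcal E_j$. Then $Gv$ vanishes on $B_{j+1}$. By (12), each $\beta_lv$ is again in $W_j$, and it is again supported on $\mathcal E_j$. Repeating this gives $Pv\in W_j$ for every polynomial $P$. Choose $P$ to be $1$ at one slope and $0$ at all the others that occur. The blocks of $\mathcal E_j$ with that slope have disjoint sets $U_E$, each with a point outside $A_j$. So $v$ vanishes on those blocks, and therefore $v=0$. This proves the claim, and it follows that

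$$|\mathcal E_j|\le|U|. \tag{13}$$

If $U_E\not\subseteq A_b$, then $U_E$ has at most $b-1$ points in $A_b$. It misses one of $B_1,\dots,B_b$, so $E$ belongs to some $\mathcal E_j$. By (11) and (13), there are at most $b|U|\le|\mathcal E|/2$ such blocks.

*Step 4: counting the other blocks.* Suppose $U_E\subseteq A_b$. At each point of $U_E$, a fit in $E$ has one of the residuals $\pm w,\pm3w$. Any $p$ of these points, with their residuals, determine that fit and hence its block. So there are at most $(4|A_b|)^p$ such blocks, and

$$|\mathcal E|\le2\,(2^{b+2}\kappa)^p.$$

Together with (10) and $\dim S_d\le2|\mathcal E|$, this proves the lemma. ■

**Proof of Theorem 2(ii) and (iii):** The number of fits is $\operatorname{rank}\Lambda+\dim S$. Apply (8) and the Kernel Lemma. ■

We have not determined the best constants in Theorem 1(i) or Theorem 2. For the planar median, the largest number of optimal lines lies between $(1/32-o(1))n^2$ and $(1/8+o(1))n^2$. When the Ceiling Lemma holds with equality, its proof shows that the fits form an interpolation set whose Lagrange polynomials are products of linear factors, the condition studied by Chung and Yao [3]. It would be interesting to know whether, in the plane and for large $n-h$, equality forces the boundary points to come from a cubic curve, as they do in (5).

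## References

[1] Burr, S. A., Grünbaum, B. and Sloane, N. J. A.
The orchard problem.
*Geometriae Dedicata* 2:397–424, 1974.

[2] Carnicer, J. M., Gasca, M. and Sauer, T.
Interpolation lattices in several variables.
*Numerische Mathematik* 102:559–581, 2006.

[3] Chung, K. C. and Yao, T. H.
On lattices admitting unique Lagrange interpolations.
*SIAM Journal on Numerical Analysis* 14:735–743, 1977.

[4] Clarkson, K. L.
A bound on local minima of arrangements that implies the upper bound theorem.
*Discrete & Computational Geometry* 10:427–433, 1993.

[5] Dvir, Z., Garg, A., Oliveira, R. and Solymosi, J.
Rank bounds for design matrices with block entries and geometric applications.
*Discrete Analysis*, 2018.

[6] Ellis, S. P.
Instability of least squares, least absolute deviation and least median of squares linear regression.
*Statistical Science* 13:337–350, 1998.

[7] Hettmansperger, T. P. and Sheather, S. J.
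A cautionary note on the method of least median squares.
*The American Statistician* 46:79–83, 1992.

[8] Krivulin, N.
An analysis of the least median of squares regression problem.
arXiv:1210.4963.

[9] Rousseeuw, P. J.
Least median of squares regression.
*Journal of the American Statistical Association* 79:871–880, 1984.

[10] Steele, J. M. and Steiger, W. L.
Algorithms and complexity for a statistical problem. Minimum median residual fitting.
Technical Report DCS-TR-149, Rutgers University, 1984.

[11] Whiteley, W.
A matroid on hypergraphs, with applications in scene analysis and geometry.
*Discrete & Computational Geometry* 4:75–95, 1989.
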